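\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Al}{\mathrm{Alice}}
\newcommand{\Bo}{\mathrm{Bob}}

\begin{document}

\title{An elementary proof of the strong converse\\ for quantum state merging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharma proved two exponential strong converses for merging a finite-dimensional
quantum state with the help of a maximally entangled state. One concerns the
entanglement rate under local operations and classical communication (LOCC), and
the other the classical communication cost under one-way LOCC. We derive both from
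a single inequality for the state that the protocol leaves in its discarded
registers. The proof is self-contained and uses only the Schmidt decomposition and
inequalities for real numbers. The entanglement bound comes out with a better
constant than Sharma's, and the communication bound holds for two-way protocols
too, provided that the messages in both directions are counted. The companion
bounds for pure-state entanglement concentration and Schumacher compression follow
at once.
\end{abstract}

\section{Introduction}

A coding theorem identifies the least rate at which a resource must be spent to
carry out a task on many copies of a state. Its converse says that the task cannot
be done faithfully at a smaller rate, and a strong converse says that the fidelity
then tends to zero. In quantum state merging, the task is to move Alice's share $A$
of a pure state $\Psi^{ABR}$ to Bob, who holds $B$. Horodecki, Oppenheim and Winter
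\cite{how} showed that this costs $S(A|B)$ ebits and $I(A:R)$ classical bits per
copy.

A strong converse for the entanglement rate follows from the work of Berta
\cite{berta}. Sharma \cite[Theorems 8 and 9]{sharma} gave explicit exponential
bounds on the fidelity for both resources, and these are the results we reprove.
He uses two separate arguments. The first is built on the R\'enyi relative entropy
of entanglement. It needs data processing for the Petz divergence, the reduction
criterion, operator monotonicity and a quantum Sibson identity. The second needs
Uhlmann's theorem, a lemma on the fidelity with product states and entropy
inequalities for classical-quantum states. Both also use an inequality of van Dam
and Hayden \cite{vdh}.

Leditzky, Wilde and Datta \cite{lwd} extended the method to state redistribution
using sandwiched R\'enyi divergences. The exact exponents have since been found.
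Berta, Cheng, Rubboli and Tomamichel \cite{bcrt} determined the one for the
entanglement rate under one-way LOCC. Their converse passes through the partially
smoothed min-entropy, the Araki--Lieb--Thirring inequality and the additivity of
club-sandwiched entropies. For the communication cost with unrestricted
entanglement, see Li and Li \cite{lili} and George, Berta and Tomamichel
\cite{gbt}. We do not recover these exact exponents.

For the entanglement rate alone there are also routes through pure-state
entanglement theory. One is to truncate Bob's marginal and compare Schmidt ranks,
as in Ref.~\cite[Lemma 4.15]{universal}. Another is to combine the reduction to
pure outputs of Vidal, Jonathan and Nielsen \cite[Lemma 2]{vjn} with Nielsen's
majorization theorem \cite{nielsen} and the inequality of van Dam and Hayden. The
latter combination gives the same improved constant as ours, so we do not count
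that improvement as new.

Our contribution is one short argument for both resources, which needs no
divergences, conditional R\'enyi entropies, majorization or Uhlmann's theorem. We
project the purified output of the protocol onto the target state. This leaves an
unnormalized vector on the discarded registers, which we call the residue. One
application of H\"older's inequality bounds the fidelity in terms of the
entanglement of the residue (Lemma~\ref{lem:residue}). That this entanglement is
non-negative gives the first converse. That it must be large when little is
communicated gives the second.

The ingredients have precedents. Grouping $R$ with Alice is the idea behind the
weak converse in Ref.~\cite{how}. Bounding communication by a gap between two
measures of entanglement, while keeping track of discarded registers, goes back to
Hayden and Winter \cite{hw} and Harrow and Lo \cite{hl}. A normalized counterpart
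of the residue appears, through Uhlmann's theorem, in Sharma's second argument.
Lemmas~\ref{lem:holder} and~\ref{lem:locc} are known, and we prove them in full so
that no work is left to a citation.

All Hilbert spaces are finite-dimensional and logarithms are binary. For a vector
$\ket{v}$, not necessarily normalized, $v^P$ is the marginal of
$v=\ket{v}\bra{v}$ on the system $P$. In particular, $v^{\Al}$ and $v^{\Bo}$ are
the marginals on all the registers of Alice and of Bob. Neither includes $R$. We
write $\Phi_K$ for a maximally entangled state of Schmidt rank $K$. The fidelity of
a state $\rho$ with a pure state $\varphi$ is
$\bra{\varphi}\rho\ket{\varphi}^{1/2}$. For $\sigma\ge0$ and a state $\rho^P$, let
\[
\|\sigma\|_\gamma=(\tr\sigma^\gamma)^{1/\gamma},\qquad
S_\gamma(P)_\rho=\frac{1}{1-\gamma}\log\tr(\rho^P)^\gamma .
\]
The first quantity is multiplicative under tensor products. The second is defined
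by limits at $\gamma=0,1,\infty$, and $S=S_1$ is the von Neumann entropy. Both are
non-increasing in $\gamma$, and both take the same value on the two marginals of a
bipartite pure state. As usual, $S(A|B)=S(AB)-S(B)$ and $I(A:R)=S(A)+S(R)-S(AR)$.

\section{Form of the bounds}
\label{sec:form}

In all the proofs,
\[
\alpha\in(\tfrac12,1),\qquad \beta=\frac{\alpha}{2\alpha-1}>1,\qquad
t=\frac1\alpha-1=1-\frac1\beta .
\]
Thus $2\alpha$ and $2\beta$ are conjugate exponents, and every state satisfies
\begin{equation}
\label{eq:dict}
\log\|\rho^P\|_\alpha=t\,S_\alpha(P)_\rho,\qquad
\log\|\rho^P\|_\beta=-t\,S_\beta(P)_\rho .
\end{equation}

For a protocol on $n$ copies with fidelity $F\in(0,1]$, each of our bounds reads
\[
\log F\le c\,n\,t\,(r-r_\alpha).
\]
Here $c$ is $1/2$ or $1/4$, $r$ is the net rate at which the resource is spent, and
$r_\alpha$ is a combination of single-copy R\'enyi entropies that tends to the
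optimal rate as $\alpha\to1$. If $r$ stays a fixed distance below the optimal rate,
then one fixed $\alpha$ near $1$ shows that $F$ decays exponentially in $n$. Such a
bound extends by continuity to $\alpha=1/2$, $\beta=\infty$, so we include this
endpoint in the theorems.

\section{Inequalities for pure states under LOCC}
\label{sec:tools}

We begin with H\"older's inequality for Schatten norms, written for vectors. Its
entropic form is the inequality of van Dam and Hayden \cite{vdh}.

\begin{lemma}
\label{lem:holder}
Any two vectors $\ket u,\ket v$ of a bipartite system $PQ$ satisfy
$|\ip uv|^2\le\|u^P\|_\beta\,\|v^P\|_\alpha$.
\end{lemma}

\begin{proof}
Take Schmidt decompositions $\ket u=\sum_i\sqrt{\mu_i}\ket{a_i}\ket{b_i}$ and
$\ket v=\sum_j\sqrt{\lambda_j}\ket{c_j}\ket{d_j}$. By the Cauchy--Schwarz
inequality, the numbers $D_{ij}=|\ip{a_i}{c_j}\ip{b_i}{d_j}|$ have row and column
sums at most $1$. H\"older's inequality with weights $D_{ij}$ therefore gives
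\[
|\ip uv|\le\sum_{i,j}D_{ij}\sqrt{\mu_i}\sqrt{\lambda_j}
\le\Big(\sum_i\mu_i^\beta\Big)^{1/(2\beta)}
\Big(\sum_j\lambda_j^\alpha\Big)^{1/(2\alpha)}.\qedhere
\]
\end{proof}

An LOCC protocol consists of finitely many rounds. In each, one party applies an
instrument, chosen according to the earlier messages, and announces one of finitely
many outcomes $y$. A local channel is a round with a single outcome. If $E_{yj}$
are the Kraus operators for the outcome $y$, put $M_y=\sum_jE_{yj}\otimes\ket j$,
where $\ket j$ belongs to a new environment register that stays with the acting
party. Then $\sum_yM_y^\dagger M_y=I$.

Let $X$ be the set of transcripts, that is, of complete sequences of messages. For
a pure input $\ket\psi$ and $x\in X$, applying the successive operators $M_y$ gives
an unnormalized vector $\ket{\Omega_x}$, which we call a \emph{branch}. The output
of the protocol is obtained by tracing out the environments from each $\Omega_x$
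and summing over $x$.

The first inequality in the next lemma expresses a known entanglement monotone
\cite{vidal,jv}. The second is a form of McCarthy's trace inequality
\cite{mccarthy}.

\begin{lemma}
\label{lem:locc}
Let $\ket{\Omega_x}$ be the branches of an LOCC protocol acting on a pure state
$\ket\psi$ of two parties, and let $P$ be either party. Then
\[
\sum_x\|\Omega_x^P\|_\alpha\le\|\psi^P\|_\alpha
\qquad\text{and}\qquad
\sum_x\|\Omega_x^P\|_\beta^\beta\le\|\psi^P\|_\beta^\beta .
\]
\end{lemma}

\begin{proof}
It suffices to check that neither sum increases when a nonzero branch
$\ket v=\sum_i\sqrt{\lambda_i}\ket i\ket i$ is replaced by the branches
$\ket{v_y}=(M_y\otimes I)\ket v$. We may compute with the marginal of either party.
By homogeneity, assume $\sum_i\lambda_i^\alpha=1$. Put
$w_{yi}=\bra iM_y^\dagger M_y\ket i$, so that $\sum_yw_{yi}=1$.

The marginal of $v_y$ on the idle party has diagonal entries $w_{yi}\lambda_i$.
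Hence
\[
\|v_y^P\|_\alpha\le\Big(\sum_i\lambda_i^\alpha w_{yi}^\alpha\Big)^{1/\alpha}
\le\sum_i\lambda_i^\alpha w_{yi},
\]
where both steps use the concavity of $s\mapsto s^\alpha$, first in the form
$\bra i\sigma^\alpha\ket i\le\bra i\sigma\ket i^\alpha$ and then with the weights
$\lambda_i^\alpha$. The right side sums over $y$ to $1=\|v^P\|_\alpha$.

Let $\{\ket e\}$ be an eigenbasis of the marginal of $v_y$ on the acting party.
Then
\[
\|v_y^P\|_\beta^\beta
=\sum_e\Big(\sum_i|\bra eM_y\ket i|^2\lambda_i\Big)^\beta
\le\sum_{e,i}|\bra eM_y\ket i|^2\lambda_i^\beta
=\sum_i\lambda_i^\beta w_{yi},
\]
where we used the convexity of $s\mapsto s^\beta$ and
$\sum_i|\bra eM_y\ket i|^2\le1$. The right side sums over $y$ to
$\|v^P\|_\beta^\beta$.
\end{proof}

We come to the inequality behind both converses.

\begin{lemma}
\label{lem:residue}
Let $\ket{\Omega_x}$ be the branches of an LOCC protocol acting on a pure state
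$\ket\psi$ of Alice, Bob and an untouched reference $R$. Let $\ket\varphi$ be a
unit vector on $R$ and some of the output registers, and let $f$ be the squared
fidelity of the output on these systems with $\varphi$. Define the {\bf residues}
$\ket{\kappa_x}=(\bra\varphi\otimes I)\ket{\Omega_x}$. Then
$f=\sum_x\ip{\kappa_x}{\kappa_x}$ and
\begin{equation}
\label{eq:main}
f^2\le\|\psi^{\Bo}\|_\alpha\,\|\varphi^{\Bo}\|_\beta\,
\sum_x\|\kappa_x^{\Al}\|_\beta .
\end{equation}
\end{lemma}

\begin{proof}
By definition,
$f=\sum_x\bra{\Omega_x}(\varphi\otimes I)\ket{\Omega_x}
=\sum_x\ip{\kappa_x}{\kappa_x}$. Therefore
\begin{align*}
f=\sum_x\ip{\varphi\otimes\kappa_x}{\Omega_x}
&\le\sum_x\Big(\|\varphi^{\Bo}\|_\beta\,\|\kappa_x^{\Bo}\|_\beta\,
\|\Omega_x^{\Bo}\|_\alpha\Big)^{1/2}\\
&\le\Big(\|\varphi^{\Bo}\|_\beta\sum_x\|\kappa_x^{\Bo}\|_\beta\Big)^{1/2}
\|\psi^{\Bo}\|_\alpha^{1/2},
\end{align*}
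where the first inequality is Lemma~\ref{lem:holder}, and the second is the
Cauchy--Schwarz inequality followed by Lemma~\ref{lem:locc} with $R$ handed to
Alice. Finally, $\ket{\kappa_x}$ is a vector of Alice and Bob alone, so
$\|\kappa_x^{\Bo}\|_\beta=\|\kappa_x^{\Al}\|_\beta$.
\end{proof}

\section{Strong converses for state merging}

We use the definition of Refs.~\cite{how,sharma}, written for $n$ copies.

\begin{definition}[State merging]
Let $\Psi^{ABR}$ be a pure state and $B'$ a copy of $A$. An $(n,\Psi,F)$
{\bf merging protocol} is an LOCC protocol in which Alice starts with $A^nA_0$ and
ends with $A_1$, Bob starts with $B^nB_0$ and ends with $B'^nB^nB_1$, and the input
\[
\psi=(\Psi^{ABR})^{\otimes n}\otimes\Phi_K^{A_0B_0}
\]
is taken to a state whose fidelity with
$(\Psi^{B'BR})^{\otimes n}\otimes\Phi_L^{A_1B_1}$ is at least $F$. Its
{\bf entanglement rate} is $(\log K-\log L)/n$. Its {\bf communication rate} is
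$(\log|X|)/n$, where $X$ is the set of transcripts.
\end{definition}

For a one-way protocol, $X$ is just the alphabet of Alice's message. The two
converses come from two estimates of the sum in \eqref{eq:main}.

\subsection{The entanglement rate}

\begin{theorem}[Strong converse for the entanglement rate]
\label{thm:ent}
For $\alpha\in[\frac12,1)$ and $\beta=\alpha/(2\alpha-1)$, every $(n,\Psi,F)$
merging protocol satisfies
\begin{equation}
\label{eq:ent}
\log F\le n\,\frac{1-\alpha}{2\alpha}
\left[\frac{\log K-\log L}{n}+S_\alpha(B)_\Psi-S_\beta(AB)_\Psi\right].
\end{equation}
In particular, it satisfies the bound of Ref.~\cite[Theorem 8]{sharma}: for
$\gamma\in(1,2]$,
\begin{equation}
\label{eq:sharma}
\log F\le n\,\frac{\gamma-1}{2\gamma}
\left[\frac{\log K-\log L}{n}+S_{2-\gamma}(B)_\Psi
-S_{\frac1{2-\gamma}}(AB)_\Psi\right].
\end{equation}
\end{theorem}

\begin{proof}
Since $\|\kappa_x^{\Al}\|_\beta\le\tr\kappa_x^{\Al}=\ip{\kappa_x}{\kappa_x}$, the
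sum in \eqref{eq:main} is at most $f$. Hence, for any input and target as in
Lemma~\ref{lem:residue},
\begin{equation}
\label{eq:conv}
f\le\|\psi^{\Bo}\|_\alpha\,\|\varphi^{\Bo}\|_\beta .
\end{equation}
Take $\varphi=(\Psi^{B'BR})^{\otimes n}\otimes\Phi_L$, so that $f\ge F^2$. By
\eqref{eq:dict},
\[
2\log F\le t\,[\,nS_\alpha(B)_\Psi+\log K\,]-t\,[\,nS_\beta(AB)_\Psi+\log L\,],
\]
which is \eqref{eq:ent}.

For \eqref{eq:sharma}, put $\alpha=1/\gamma$, so that $\beta=1/(2-\gamma)$, and
divide \eqref{eq:ent} by $\gamma$. On the left, $\log F\le(\log F)/\gamma$ because
$F\le1$. On the right, $S_{1/\gamma}\le S_{2-\gamma}$ because
$1/\gamma\ge2-\gamma$.
\end{proof}

These bounds do not depend on the number of rounds or outcomes. Since the fidelity
is continuous in the channel, they hold for limits of LOCC protocols as well.

\subsection{The classical communication cost}

For one-way protocols, the next statement is Ref.~\cite[Theorem 9]{sharma}.

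\begin{theorem}[Strong converse for the communication cost]
\label{thm:comm}
For $\alpha\in[\frac12,1)$ and $\beta=\alpha/(2\alpha-1)$, every $(n,\Psi,F)$
merging protocol with $|X|$ transcripts, counting the messages in both directions,
satisfies
\[
\log F\le n\,\frac{1-\alpha}{4\alpha}
\left[\frac{\log|X|}{n}-S_\beta(A)_\Psi-S_\beta(R)_\Psi+S_\alpha(AR)_\Psi\right].
\]
\end{theorem}

\begin{proof}
This time take $\varphi=(\Psi^{B'BR})^{\otimes n}$, leaving $A_1B_1$ in the
residues. We still have $f\ge F^2$, since $\varphi\otimes I\ge\varphi\otimes\Phi_L$.

Hand $R$ to Bob and let him end the protocol with the measurement
$\{\varphi,I-\varphi\}$, which is now local. The vectors
$\ket\varphi\ket{\kappa_x}$, $x\in X$, are among the branches of this longer
protocol, and their marginals on Alice's side are $\kappa_x^{\Al}$. Thus
\[
\sum_{x\in X}\|\kappa_x^{\Al}\|_\beta
\le|X|^{1-1/\beta}\Big(\sum_{x\in X}\|\kappa_x^{\Al}\|_\beta^\beta\Big)^{1/\beta}
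\le|X|^t\,\|\psi^{\Al}\|_\beta ,
\]
where the first step is H\"older's inequality and the second is
Lemma~\ref{lem:locc}. Inserting this in \eqref{eq:main} and using \eqref{eq:dict},
we get
\[
4\log F\le t\,\big[\,nS_\alpha(B)_\Psi+\log K-nS_\beta(AB)_\Psi
+\log|X|-nS_\beta(A)_\Psi-\log K\,\big].
\]
The terms $\log K$ cancel. As $\Psi$ is pure, $S_\alpha(B)_\Psi=S_\alpha(AR)_\Psi$
and $S_\beta(AB)_\Psi=S_\beta(R)_\Psi$, which gives the claim.
\end{proof}

\section{Strong converses for concentration and compression}

Ref.~\cite{sharma} also treats entanglement concentration and Schumacher
compression, for which strong converses were known earlier \cite{hkmmw,winter}.
Both are covered by what we have proved.

\begin{theorem}
Let $\alpha\in[\frac12,1)$ and $\beta=\alpha/(2\alpha-1)$.
\begin{enumerate}
\item[(a)] If an LOCC protocol takes $n$ copies of a pure state $\Psi^{AB}$ to a
state whose fidelity with $\Phi_L$ is at least $F$, then
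\[
\log F\le n\,\frac{1-\alpha}{2\alpha}\left[S_\alpha(A)_\Psi-\frac{\log L}{n}\right].
\]
\item[(b)] If a channel $A^n\to C$ followed by a channel $C\to A^n$ returns $n$
copies of a pure state $\Psi^{AR}$ with fidelity at least $F$, then
\[
\log F\le n\,\frac{1-\alpha}{2\alpha}
\left[\frac{\log\dim C}{n}-S_\beta(A)_\Psi\right].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is \eqref{eq:conv} with $R$ trivial, $\psi=\Psi^{\otimes n}$ and
$\varphi=\Phi_L$. For (b), let Alice apply the first channel and teleport $C$ to
Bob, who applies the second. This is a merging protocol with $B$ trivial,
$K=\dim C$ and $L=1$, so \eqref{eq:ent} applies.
\end{proof}

Part (b) is Theorem 13 of Ref.~\cite{sharma}. Part (a) implies Theorem 11 there, in
the same way that \eqref{eq:ent} implies \eqref{eq:sharma}.

\section{Conclusions}

Both of Sharma's strong converses for state merging, over their whole ranges of
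R\'enyi orders, follow from inequality \eqref{eq:main}. The sum over residues in
that inequality is at most $f$, which gives the entanglement bound. When the target
involves no register of Alice, the sum is also at most
$|X|^t\|\psi^{\Al}\|_\beta$, which gives the communication bound. Only the first
estimate cancels a power of $f$, and this accounts for the factor of two between
the constants in Theorems~\ref{thm:ent} and~\ref{thm:comm}.

\end{document}
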